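# The Computational Price of Private and Robust Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study alignment from locally private, Huber-corrupted preference labels under a polynomial-time constraint. The guarantees of Weng, He and Zhou have an error floor of $\bar\alpha\sqrt C$, where $\bar\alpha$ is the effective corruption level and $C$ is the concentrability coefficient. For $d$-dimensional linear rewards, we determine how much of the factor $\sqrt C$ an efficient learner must pay. With $n=d^\tau$ comparisons, where $\tau>1$ and $|\tau-k|<1/2$ for an integer $k$, the optimal polynomial-time error is of order $\min\{1,\bar\alpha C^{1/(2k)}\}$, both offline and online. The upper bound is unconditional and holds for arbitrary features. The lower bound assumes the hardness of noisy planted constraint satisfaction, and holds on instances where exponential time achieves error $O(\bar\alpha)$. Thus $\sqrt C$ is optimal below $d^{3/2}$ samples, it can be beaten above that threshold, and no fixed polynomial budget removes the amplification. The same result determines the computational cost of misspecification amplification in linear regression, a question raised by Amortila, Cao and Krishnamurthy.

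## 1 Introduction

Preference labels used to align language models may be randomized for privacy, corrupted by an adversary, or both. Privacy noise averages out as data accumulate. Corruption leaves an error floor, so the size of that floor limits what alignment can achieve.

Weng et al. (2025) bound the suboptimality gap for bounded rewards and a policy class $\Pi$ by
$$\sqrt C\,\Big(c(\epsilon)\sqrt{\log|\Pi|/n}+\bar\alpha\Big).$$
Here $c(\epsilon)$ is the cost of $\epsilon$-local privacy. If a fraction $\alpha$ of labels is corrupted, then $\bar\alpha=\alpha$ when corruption comes first and $\bar\alpha=c(\epsilon)\alpha$ when privacy comes first. They argue that the bound is tight up to the coverage factor.

That factor matters. If good responses have probability $10^{-4}$ under the reference model, then $1\%$ corruption makes the bound vacuous at every sample size. Amortila et al. (2024) showed that the analogous factor in misspecified regression is statistically avoidable. Their estimator solves a nonconvex min-max problem, and they left its computational side open.

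> **Q1.** Can a polynomial-time algorithm beat the floor $\bar\alpha\sqrt C$?

**Contribution 1.** Yes. For linear rewards and every integer $k\ge1$, we give a convex program whose floor is $\bar\alpha C^{1/(2k)}$. Its sample size scales with the dimension as $\max\{d,d^{k-1/2}\}$, up to logarithms (Theorem 4.1). It needs no assumption on the distribution, norm or conditioning of the features. The main tool is a sum-of-squares uniform convergence bound for arbitrary designs (Lemma 3.2).

> **Q2.** Can a polynomial-time algorithm remove the coverage factor?

**Contribution 2.** No, assuming that noisy planted constraint satisfaction problems (CSPs) are hard. With $d^{k+1/2-\gamma}$ samples, for any $\gamma>0$, the floor $\bar\alpha C^{1/(2k)}$ cannot be improved (Theorem 5.2). Some positive power of $C$ is already necessary under a weak form of the noisy XOR assumption (Theorem 5.4).

> **Q3.** Does online feedback change the answer?

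**Contribution 3.** It does not. With $C$ responses per prompt, the same upper and lower bounds hold for learners that choose their comparisons adaptively.

These bounds combine into our main theorem.

**Theorem 1.1.** *Consider linear rewards with range at most $1$. Fix $\epsilon>0$, $\alpha\in(0,1/2)$, an integer $k\ge1$, and an integer $C\ge C_k$, where $C_k$ depends only on $k$. Let $n=\lfloor d^\tau\rfloor$ with $\tau>1$ and $|\tau-k|<1/2$. As $d\to\infty$, the smallest gap that a polynomial-time learner can guarantee with probability $2/3$, against all comparators of concentrability at most $C$, is*
$$\Theta_k\big(\min\{1,\ \bar\alpha\,C^{1/(2k)}\}\big).$$
*The same holds online with $C$ responses per prompt. The upper bound is unconditional, and the lower bound holds under Assumption 5.1.*

**Table 1.** Error floors, up to constants and truncation at $1$. The symbol $\ll$ denotes a polynomial gap.

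| Comparisons | Bound of Weng et al. | Optimal in polynomial time (this paper) |
|---|---|---|
| $d\ll n\ll d^{3/2}$ | $\bar\alpha C^{1/2}$ | $\bar\alpha C^{1/2}$ |
| $d^{3/2}\ll n\ll d^{5/2}$ | $\bar\alpha C^{1/2}$ | $\bar\alpha C^{1/4}$ |
| $d^{k-1/2}\ll n\ll d^{k+1/2}$, $k\ge2$ | $\bar\alpha C^{1/2}$ | $\bar\alpha C^{1/(2k)}$ |

Appendix A discusses related work. Appendix E gives consequences for regression under covariate shift and for contextual bandits.

## 2 Preliminaries

We write $\lesssim$ for inequality up to an absolute constant, and $\lesssim_k$ when the constant may depend on $k$.

### 2.1 Offline and Online Alignment

Prompts $s$ are drawn i.i.d. from an unknown distribution $\rho$. Responses lie in a finite set $\mathcal A$, and each prompt comes with its features $\phi(s,a)\in\mathbb R^d$. A comparison $(s,a,a')$ has a clean Bradley–Terry label $y\in\{\pm1\}$ with
$$\mathbb E[y\mid s,a,a']=\tanh\!\Big(\frac{r^\star(s,a)-r^\star(s,a')}2\Big).$$

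**Assumption 2.1 (Linear rewards).** For some $\theta^\star\in\mathbb R^d$, $r^\star(s,a)=\langle\theta^\star,\phi(s,a)\rangle$. Moreover, $|r^\star(s,a)-r^\star(s,a')|\le R$ for a known $R\ge1$.

For a policy $\pi$, define its value and concentrability by
$$J(\pi)=\mathbb E_\pi[r^\star(s,a)],\qquad \mathcal C^\pi=\mathbb E_\pi\Big[\frac{\pi(a\mid s)}{\pi_{\rm ref}(a\mid s)}\Big].$$

In the *offline* setting, the learner receives $n$ comparisons with $a,a'$ drawn independently from $\pi_{\rm ref}(\cdot\mid s)$. In the *online* setting, it chooses $(a,a')$ after seeing the prompt and the past. In both cases it outputs a policy $\hat\pi$, whose gap against a comparator $\pi^\star$ is $J(\pi^\star)-J(\hat\pi)$.

A learner is *polynomial-time* if training and sampling from $\hat\pi$ take time polynomial in $n$, $d$ and $|\mathcal A|$, with the other parameters fixed.

### 2.2 Privacy and Robustness

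We use the noise model of Weng et al. (2025). *Randomized response* flips a label with probability $1/(1+e^\epsilon)$. It is $\epsilon$-locally private, and it divides the mean of the label by
$$c=c(\epsilon)=\frac{e^\epsilon+1}{e^\epsilon-1}.$$
*Huber corruption* independently replaces each label, with probability $\alpha$, by a random sign with an arbitrary mean $B(s,a,a')\in[-1,1]$.

Under CTL, corruption precedes randomized response. Under LTC, the order is reversed. Set $\bar\alpha=\alpha$ for CTL and $\bar\alpha=c\alpha$ for LTC. In both cases the observed label $z$ satisfies
$$\mathbb E[cz\mid s,a,a']=(1-\alpha)\,\mathbb E[y\mid s,a,a']+\bar\alpha\,B(s,a,a').\tag{1}$$
In particular, $cz$ has bias at most $2\bar\alpha$ at every comparison.

## 3 Uniform Convergence: Higher Moments in Polynomial Time

The square loss controls the reward error in $L_2$, and changing measure from $\pi_{\rm ref}$ to $\pi^\star$ then costs $\sqrt C$. Control in $L_{2k}$ would cost only $C^{1/(2k)}$. To obtain it, we test residuals against $(2k-1)$-th powers of linear functions. We search over these tests through a convex relaxation.

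### 3.1 A Sum-of-Squares Bound

**Definition 3.1.** Given $x_1,\dots,x_n\in\mathbb R^d$, let $\mathcal P$ be the set of linear functionals $\tilde{\mathbb E}$ on polynomials in $v\in\mathbb R^d$ of degree at most $4k$ such that
$$\tilde{\mathbb E}[1]=1,\qquad \tilde{\mathbb E}[f^2]\ge0,\qquad \tilde{\mathbb E}\big[(1-\langle v,x_i\rangle^2)g^2\big]\ge0$$
for all $i$, all $f$ of degree at most $2k$, and all $g$ of degree at most $2k-1$. Its elements are called *pseudo-expectations*.

For a sufficiently large absolute constant $A_0$, put
$$d_k=\max\{d,d^{k-1/2}\},\qquad \Lambda=A_0\big(k\,d_k\log(2d)\log^2(2n)+\log(2/\delta)\big).$$

**Lemma 3.2.** *Fix any $x_1,\dots,x_n$ and any $\lambda>0$. Let $\xi_i$ be independent and centered, with $|\xi_i|\le2c$. With probability at least $1-\delta/2$, every $\tilde{\mathbb E}\in\mathcal P$ satisfies*
$$\Big|\sum_i\xi_i\,\tilde{\mathbb E}\langle v,x_i\rangle^{2k-1}\Big|\le\lambda\sum_i\tilde{\mathbb E}\langle v,x_i\rangle^{2k}+\frac{c^2\Lambda}{\lambda}.$$

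**Comparison with earlier bounds.** The quantity $d^{k-1/2}$ is the known threshold for efficiently refuting random and semirandom $(2k-1)$-XOR (Allen et al., 2015; Barak and Moitra, 2016; Abascal et al., 2021). Lemma 3.2 attains it for arbitrary real vectors, which may be dense and strongly correlated. This exponent is what allows our upper and lower bounds to meet.

### 3.2 Reward Estimation under CTL and LTC

Given comparisons $(s_i,a_i,a_i',z_i)$, set
$$x_i=\frac{\phi(s_i,a_i)-\phi(s_i,a_i')}R,\qquad h(u)=\tanh(Ru/2),\qquad \lambda=\frac{Re^{-R}}8.$$
A *candidate* consists of a pseudo-expectation $\tilde{\mathbb E}\in\mathcal P$ in a variable $\theta$, together with probability measures $\mu_1,\dots,\mu_n$ on $[-1,1]$ such that
$$\int u^j\,d\mu_i(u)=\tilde{\mathbb E}\langle\theta,x_i\rangle^j\qquad(j\le2k).$$
The measures allow us to evaluate the nonpolynomial link $h$. We solve
$$\min_{(\tilde{\mathbb E},\mu)}\ \max_{\tilde{\mathbb E}'\in\mathcal P}\ \sum_i\int\tilde{\mathbb E}'\Big[(h(u)-cz_i)\,e_i^{2k-1}-2\lambda e_i^{2k}\Big]d\mu_i(u),\qquad e_i=\frac{u-\langle\theta',x_i\rangle}2,\tag{2}$$
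where $\tilde{\mathbb E}'$ acts on $\theta'$. This is a bilinear problem over two convex sets. From a minimizer, define
$$\hat\theta=\tilde{\mathbb E}[\theta],\qquad \hat D(s,a,a')=\operatorname{clip}_{[-R,R]}\langle\hat\theta,\phi(s,a)-\phi(s,a')\rangle.$$
Let $D^\star(s,a,a')=r^\star(s,a)-r^\star(s,a')$.

**Lemma 3.3.** *For i.i.d. comparisons under Assumption 2.1 and either CTL or LTC, with probability at least $1-\delta$,*
$$\big(\mathbb E|\hat D-D^\star|^{2k}\big)^{1/(2k)}\le\mathrm{err}_k:=A_1e^R\Big(\bar\alpha+\big(c^2\Lambda/n\big)^{1/(2k)}\Big).$$
*The expectation is over a fresh comparison, and $A_1$ is an absolute constant. An estimate with this guarantee can be computed in time polynomial in $n$, $(2d)^k$, $c$ and $R$.*

**Remark 3.4.** Program (2) uses neither $\alpha$ nor the order of privacy and corruption. It only post-processes privatized labels, so it preserves their privacy.

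Both lemmas are proved in Appendix B.

## 4 Private and Robust Alignment: Efficient Algorithms

### 4.1 Offline Setting

We combine the estimator with $\chi^2$-regularization, following Huang et al. (2024).

> **Algorithm 1.** *Input:* observed comparisons, order $k$, and $\beta>0$.
>
> 1. Compute $\hat D$ from (2).
> 2. Set $\hat r(s,a)=\mathbb E_{a'\sim\pi_{\rm ref}(\cdot\mid s)}\hat D(s,a,a')$.
> 3. At prompt $s$, let $\hat\pi(\cdot\mid s)$ maximize the concave function $\sum_a\big[p(a)\hat r(s,a)-\beta p(a)^2/\pi_{\rm ref}(a\mid s)\big]$ over distributions $p$ on the support of $\pi_{\rm ref}(\cdot\mid s)$.

**Theorem 4.1.** *Let Assumption 2.1 hold, let $C\ge1$, and take $\beta=\mathrm{err}_k\,C^{1/(2k)-1}$. Under CTL or LTC, with probability at least $1-\delta$, every $\pi^\star$ with $\mathcal C^{\pi^\star}\le C$ satisfies*
$$J(\pi^\star)-J(\hat\pi)\lesssim e^R\,C^{1/(2k)}\Big(\bar\alpha+\big(c(\epsilon)^2\Lambda/n\big)^{1/(2k)}\Big).$$

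For $k=1$, this has the form of the bound of Weng et al. Each increase in $k$ lowers the exponent of $C$ in the floor. The proof is in Appendix C.

### 4.2 Online Setting

For $\beta\ge0$, let $J_\beta(\pi)=J(\pi)-\beta\,\mathbb E_s\mathrm{KL}(\pi(\cdot\mid s)\,\|\,\pi_{\rm ref}(\cdot\mid s))$. Draw both responses uniformly in every round. Compute $\hat r$ as in Algorithm 1 with a uniform baseline response. Output the policy that maximizes $J_\beta$ with $\hat r$ in place of $r^\star$.

**Theorem 4.2.** *Under Assumption 2.1 and CTL or LTC, with probability at least $1-\delta$,*
$$\max_\pi J_\beta(\pi)-J_\beta(\hat\pi)\le2\,|\mathcal A|^{1/(2k)}\,\mathrm{err}_k.$$

The next section shows that, for $\beta=0$, adaptive exploration cannot lower this floor in polynomial time.

## 5 Private and Robust Alignment: Computational Lower Bounds

### 5.1 A Matching Bound, Offline and Online

Let $\nu$ be a distribution on $\{\pm1\}^m$. The *planted CSP* for $\nu$ has a uniformly random secret $\omega\in\{\pm1\}^d$. A sample consists of a uniformly random tuple $I$ of $m$ distinct indices, together with signs
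$$\sigma_j=u_j\,\omega_{I_j},\qquad u\sim\nu.$$
In the *null* model, the signs are uniform. We call $\nu$ *$\ell$-wise uniform* if every $\ell$ of its coordinates are jointly uniform.

**Assumption 5.1 (Noisy planted CSPs are hard).** Fix $\ell\ge2$, $\gamma>0$, and an $\ell$-wise uniform $\nu$ with full support. No polynomial-time algorithm distinguishes the planted and null models from $d^{(\ell+1)/2-\gamma}$ samples with advantage $1/2$ for all large $d$.

This is the usual conjectured threshold, in the line of Feige (2002) and Alekhnovich (2003). Feldman et al. (2015) prove it for statistical algorithms, and Kothari et al. (2017) prove its refutation analogue for the sum-of-squares hierarchy. Full support supplies the noise that defeats Gaussian elimination.

**Theorem 5.2.** *Suppose Assumption 5.1 holds. For every $k\ge1$, there are $c_k,C_k>0$ with the following property. Fix an integer $C\ge C_k$, $\gamma>0$, $\epsilon\in(0,\infty]$, $\alpha\in(0,1/2)$, and either CTL or LTC. Consider instances with $R=1$, $|\mathcal A|=C$ and uniform $\pi_{\rm ref}$. No polynomial-time learner, offline or online, that uses $n\le d^{k+1/2-\gamma}$ comparisons guarantees*
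$$\max_\pi J(\pi)-J(\hat\pi)\le c_k\min\{1,\bar\alpha C^{1/(2k)}\}$$
*with probability $2/3$ on all such instances for all large $d$.*

Every policy in these instances has $\mathcal C^\pi\le C$. Also, $\Lambda/n\to0$ when $\tau>\max\{1,k-1/2\}$. Theorems 4.1, 4.2 and 5.2 therefore prove Theorem 1.1.

In the construction, a typical response has reward of order $\bar\alpha$, while about one response in $C$ has reward of order $\bar\alpha C^{1/(2k)}$. A small bias in the labels cancels every correlation of degree at most $2k$ that would expose the good responses. The proof is in Appendix D.

**Remark 5.3 (The obstruction is computational).** The hard instances have $\theta^\star\in\{\pm\Delta\}^d$ for a fixed $\Delta$. For a bounded finite class $\mathcal F$ with uniform misspecification $\zeta$, Amortila et al. (2024, Theorem 2.1) estimate the regression function to within $4\zeta$, outside a set of probability $O(\log(|\mathcal F|/\delta)/(n\zeta^2))$. Apply this to $z$, with $|\mathcal F|=2^d$ and $\zeta=2\bar\alpha/c$. Each ordered pair of responses has probability $C^{-2}$, so for constant $\delta$ the greedy policy has gap
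$$O\Big(\bar\alpha+\frac{C^2c^2d}{n\bar\alpha^2}\Big).$$
Exponential time therefore achieves $O(\bar\alpha)$ as soon as $n/d\to\infty$.

### 5.2 A Bound from Noisy XOR

Noisy $m$-XOR, also called sparse LPN, is the planted CSP with $\nu(u)=2^{-m}(1+\frac12\prod_ju_j)$. The next result needs only this distribution, and it does not need the sharp threshold.

**Theorem 5.4.** *Suppose there is $c_0>0$ such that, for every large $m$, noisy $m$-XOR on $N$ variables is hard to distinguish from the null model with $N^{c_0m}$ samples. Then there is $\gamma_0>0$ with the following property. For every $\tau\ge1$, there are arbitrarily large $C$, and $\alpha=\alpha(C,\tau)>0$, such that no polynomial-time learner with $d^\tau$ comparisons guarantees gap at most $\alpha C^{\gamma_0/\tau^2}$ in the sense of Theorem 5.2. This holds without privacy and even when $\rho$ is known.*

## 6 Conclusion

For linear rewards, the coverage factor multiplying the corruption level is governed by computation. Under the planted CSP assumption, its optimal exponent is $1/(2k)$, and it changes at $n=d^{3/2},d^{5/2},\dots$. Privacy affects the height of each step through $\bar\alpha$, but not its location.

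Our lower bounds are conditional and keep $C$ fixed as $d$ grows. Our upper bounds concern linear rewards, and we have not optimized their dependence on $R$ or their finite-sample term. The exact exponent for a known prompt distribution also remains open: it lies between orders $1/\tau^2$ and $1/\tau$.

## A Detailed Related Work

**Private and robust alignment.** Mandal et al. (2024) study corrupted offline preferences with linear rewards. Zhou et al. (2025) add local privacy and compare CTL with LTC. Both allow the adversary to choose which samples to corrupt, which is a stronger model than ours. In the Huber model, Weng et al. (2025) obtain linear dependence on $\bar\alpha$ for general classes. We determine the accompanying coverage factor for efficient learners of linear classes.

**Misspecification and contamination.** Lattimore et al. (2020) show that amplification can be statistically necessary with very many actions. Amortila et al. (2024) show that it is statistically avoidable under bounded density ratios. Program (2) follows their idea of comparing hypotheses where they disagree most, with a polynomial weight in place of their threshold. Chen et al. (2021) give efficient distribution-free algorithms for Huber-contaminated regression under squared error. Rounding a pseudo-expectation to its mean is standard in robust regression (Klivans et al., 2018).

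**Refutation and hardness.** Barak and Moitra (2016) bound the Rademacher complexity of sum-of-squares relaxations. The Cauchy–Schwarz step in Appendix B is the usual one for odd-arity refutation. Our additional steps handle arbitrary real designs by splitting on leverage scores and bounding the matrix variance inside the pseudo-expectation.

Daniely et al. (2013) derive a sample-versus-time tradeoff from CSP hardness, and Daniely (2016) lifts XOR instances by monomials. Moment matching under bounded label noise appears in Diakonikolas and Kane (2022). Peled et al. (2011) study the largest atom of a limited-independence distribution, which is the source of our exponent $1/(2k)$.

## B Missing Proofs for Section 3

Write $e_i=\langle v,x_i\rangle$. We use four facts about $\tilde{\mathbb E}\in\mathcal P$.

**(F1)** For each $i$, the numbers $\tilde{\mathbb E}e_i^j$, $j\le4k$, are the moments of a probability measure on $[-1,1]$. Indeed, by the Markov–Lukács theorem, a polynomial of degree at most $4k$ that is nonnegative on $[-1,1]$ has the form $f(u)^2+(1-u^2)g(u)^2$.

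**(F2)** $\tilde{\mathbb E}[e_i^{2j}f^2]\le\tilde{\mathbb E}[f^2]$ whenever $j+\deg f\le2k$. This follows from $1-e^{2j}=(1-e^2)\sum_{l<j}e^{2l}$.

**(F3)** For vectors $f,g$ of polynomials of degree at most $2k$, $(\tilde{\mathbb E}\langle f,g\rangle)^2\le\tilde{\mathbb E}\|f\|^2\,\tilde{\mathbb E}\|g\|^2$.

**(F4)** $\mathcal P$ is convex and contains the point masses at $0$ and $\theta^\star$. It is closed under the substitutions $v\mapsto-v$ and $v\mapsto(v-\theta^\star)/2$. For the latter, use
$$1-\Big(\frac{u-u^\star}2\Big)^2=\frac{1-u^2}2+\frac{1-(u^\star)^2}2+\Big(\frac{u+u^\star}2\Big)^2.$$

### B.1 Proof of Lemma 3.2

For $M>0$, let $\mathcal P_M=\{\tilde{\mathbb E}\in\mathcal P:\sum_i\tilde{\mathbb E}e_i^{2k}\le M\}$. All suprema below are over $\mathcal P_M$. Put $L=k\log(2d)$, and let $\sigma_i$ be independent uniform signs. We first show that
$$\mathbb E\sup\sum_i\sigma_i\tilde{\mathbb E}e_i^{2k-1}\lesssim\log(2n)\sqrt{L\,d_kM}.\tag{3}$$

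**Step 1: Split by leverage.** Fix $J\subseteq[n]$ of size $m$, with not all $x_i$, $i\in J$, equal to zero. Whiten the families $(x_i)_{i\in J}$ and $(x_i^{\otimes(k-1)})_{i\in J}$ on their spans. This gives vectors $p_i$ and $q_i$, of dimensions at most $d$ and $d^{k-1}$, such that
$$\sum_Jp_ip_i^\top=\mathrm{Id},\qquad\sum_Jq_iq_i^\top=\mathrm{Id},\qquad e_i=\langle p_i,v'\rangle,\qquad e_i^{k-1}=\langle q_i,w\rangle.$$
Here $v'$ is linear in $v$, and $w$ has degree $k-1$. Moreover, $\|v'\|^2=\sum_Je_i^2$ and $\|w\|^2=\sum_Je_i^{2k-2}$.

By Markov's inequality, a subset $I\subseteq J$ of size at least $m/2$ satisfies
$$\|p_i\|^2\le\ell_1:=4d/m,\qquad\|q_i\|^2\le\ell_2:=4d^{k-1}/m\qquad(i\in I).$$
We bound the contribution of $I$ to (3) by $O(\sqrt{Ld_kM})$. Starting from $J=[n]$ and repeating on $J\setminus I$ then proves (3).

Define $t$ by $t^{2k}=\min\{1,M/m\}$. By (F1) and Jensen's inequality,
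$$\sum_J\tilde{\mathbb E}e_i^{2j}\le m\,t^{2\min\{j,k\}}\qquad(1\le j\le2k).\tag{4}$$

**Step 2: Cauchy–Schwarz and decoupling.** We have $\sum_I\sigma_ie_i^{2k-1}=\langle v',\sum_I\sigma_ie_i^{2k-2}p_i\rangle$. By (F3) and (4),
$$\Big(\sum_I\sigma_i\tilde{\mathbb E}e_i^{2k-1}\Big)^2\le mt^2\,\tilde{\mathbb E}Q,\qquad Q=\sum_{i,j\in I}\sigma_i\sigma_j\langle p_i,p_j\rangle e_i^{2k-2}e_j^{2k-2}.\tag{5}$$
If $k=1$, then $Q$ does not depend on $v$, $\mathbb EQ\le d$, and $mt^2\le M$. This settles that case.

Suppose $k\ge2$. By (4), the diagonal of $\tilde{\mathbb E}Q$ is at most $\ell_1mt^{2k}=4dt^{2k}$. Let $Q'$ be $Q$ with $\sigma_i\sigma_j$ replaced by $\sigma_i\sigma_j'$, where $\sigma'$ is an independent copy of $\sigma$. Its diagonal obeys the same bound in absolute value. Decoupling for convex functions of an off-diagonal chaos (Foucart and Rauhut, 2013, Theorem 8.11) gives
$$\mathbb E\sup\tilde{\mathbb E}Q\le4\,\mathbb E\sup\tilde{\mathbb E}Q'+20\,dt^{2k}.\tag{6}$$

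**Step 3: A matrix bound that retains the variance.** For $i\in J$, set
$$A_i=q_iq_i^\top,\qquad B_i=\sum_{j\in I}\sigma_j'\langle p_i,p_j\rangle A_j,\qquad H_i=A_i\otimes B_i.$$
Then $Q'=(w\otimes w)^\top\big(\sum_I\sigma_iH_i\big)(w\otimes w)$.

Condition on $\sigma'$ and fix $\eta>0$. Lieb's inequality in the form $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ (Tropp, 2012), together with $\log\cosh(\eta H_i)\preceq\eta^2H_i^2/2$, yields
$$\mathbb E_\sigma\operatorname{tr}\exp\Big(\eta\sum_I\sigma_iH_i-\frac{\eta^2}2\sum_IH_i^2\Big)\le d^{2k-2}.$$
Let $Z$ be the positive part of the largest eigenvalue of the exponent. Then $\mathbb EZ\lesssim L$, and
$$\sum_I\sigma_iH_i\preceq\frac\eta2\sum_IH_i^2+\frac Z\eta\,\mathrm{Id}.$$
A positive semidefinite quadratic form in $w\otimes w$ is a sum of squares. Hence, for all $\tilde{\mathbb E}\in\mathcal P_M$ simultaneously,
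$$\tilde{\mathbb E}Q'\le\frac\eta2\sum_I\|q_i\|^2\,\tilde{\mathbb E}\big[e_i^{2k-2}\|B_iw\|^2\big]+\frac Z\eta\,\tilde{\mathbb E}\|w\|^4.\tag{7}$$

**Step 4: Bound the variance.** By (F2), we may drop the factor $e_i^{2k-2}$ in (7). Since $\sum_Jp_ip_i^\top=\mathrm{Id}$,
$$\sum_IB_i^2\preceq\sum_JB_i^2=W^\top W,\qquad W=\sum_{j\in I}\sigma_j'\,p_j\otimes A_j.$$
The two variance matrices of the rectangular series $W$ are $\sum_I\|p_j\|^2A_j^2$ and $\sum_Ip_jp_j^\top\otimes A_j^2$. Both have norm at most $\ell_1\ell_2$, because $p_jp_j^\top\preceq\ell_1\mathrm{Id}$ and $\sum_IA_j^2\preceq\ell_2\mathrm{Id}$. The matrix Rademacher inequality (Tropp, 2012) therefore gives $\mathbb E\|W\|^2\lesssim L\ell_1\ell_2$.

By (4) and (F3),
$$\tilde{\mathbb E}\|w\|^2\le mt^{2k-2},\qquad\tilde{\mathbb E}\|w\|^4\le m\sum_J\tilde{\mathbb E}e_i^{4k-4}\le m^2t^{2k}.$$
Substituting into (7), we obtain
$$\mathbb E\sup\tilde{\mathbb E}Q'\lesssim L\Big(\eta\,\ell_1\ell_2^2\,mt^{2k-2}+\frac{m^2t^{2k}}\eta\Big).$$
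The optimal deterministic $\eta$ makes the right side $2L\sqrt{\ell_1\ell_2^2m^3}\,t^{2k-1}=16Ld^{k-1/2}t^{2k-1}$. By (5) and (6), the contribution of $I$ is $O(\sqrt{Ld_kmt^{2k+1}})$. Since $t\le1$ and $mt^{2k}\le M$, this proves (3).

**Step 5: Concentration and rescaling.** Let $F(\xi)=\sup\sum_i\xi_i\tilde{\mathbb E}e_i^{2k-1}$. By symmetrization and contraction, $\mathbb EF$ is at most $4c$ times the left side of (3).

The function $F$ is convex. It is also $\sqrt M$-Lipschitz, since $\sum_i(\tilde{\mathbb E}e_i^{2k-1})^2\le M$ by (F1). Concentration for convex Lipschitz functions of bounded independent variables (Boucheron et al., 2013, Theorem 6.10) gives $F\le c\sqrt{M\Lambda}$ with probability at least $1-\delta/2$.

Take $M=c^2\Lambda/\lambda^2$, so that $F\le\lambda M=c^2\Lambda/\lambda$. If $M'=\sum_i\tilde{\mathbb E}e_i^{2k}$ exceeds $M$, mix $\tilde{\mathbb E}$, with weight $M/M'$, with the point mass at $0$. The mixture lies in $\mathcal P_M$, so $\sum_i\xi_i\tilde{\mathbb E}e_i^{2k-1}\le\lambda M'$. The substitution $v\mapsto-v$ gives the absolute value. ∎

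### B.2 Proof of Lemma 3.3

Condition on the design, and let $u_i^\star=\langle\theta^\star,x_i\rangle$. By (1),
$$\zeta_i:=cz_i-h(u_i^\star)=b_i+\xi_i,$$
where $|b_i|\le2\bar\alpha$ and the $\xi_i$ satisfy the conditions of Lemma 3.2. For real $b,e$, we have $|be^{2k-1}|\le\lambda e^{2k}+\lambda(b/\lambda)^{2k}$. So, on the event of that lemma, every $\tilde{\mathbb E}\in\mathcal P$ satisfies
$$\Big|\sum_i\zeta_i\tilde{\mathbb E}e_i^{2k-1}\Big|\le2\lambda\sum_i\tilde{\mathbb E}e_i^{2k}+E_0,\qquad E_0=\frac{c^2\Lambda}\lambda+n\lambda\Big(\frac{2\bar\alpha}\lambda\Big)^{2k}.\tag{8}$$

**Error on the sample.** Consider the candidate given by the point masses at $\theta^\star$ and the $u_i^\star$. By (F4) and (8), its objective is at most $E_0$ against every $\tilde{\mathbb E}'$. Hence the value of (2) is at most $E_0$.

Now evaluate the minimizer against the point mass $\theta'=\theta^\star$. Put
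$$S=\sum_i\tilde{\mathbb E}\big(\langle\theta-\theta^\star,x_i\rangle/2\big)^{2k}.$$
On $[-1,1]$ we have $h'\ge Re^{-R}/2=4\lambda$. With $e_i=(u-u_i^\star)/2$, it follows that $(h(u)-h(u_i^\star))e_i^{2k-1}\ge8\lambda e_i^{2k}$.

After this substitution, only polynomials of degree at most $2k$ remain. Their integrals against $\mu_i$ equal their pseudo-expectations. Applying (F4) and (8) again gives
$$E_0\ge8\lambda S-2\lambda S-(2\lambda S+E_0).$$
Thus $S\le E_0/(2\lambda)$. By (F1) and Jensen's inequality, $\hat v=(\hat\theta-\theta^\star)/2$ satisfies $\sum_i\langle\hat v,x_i\rangle^{2k}\le S$.

**Error on a fresh comparison.** The sets $G=\{x:|\langle v,x\rangle|>t\}$ have VC dimension $O(d)$. The relative VC inequality (Boucheron et al., 2005) gives $P(G)\le2P_n(G)+\Lambda/n$ for all of them, with probability at least $1-\delta/2$. Integrating against $2kt^{2k-1}dt$ over $[0,1]$ yields
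$$\mathbb E\min\{1,|\langle\hat v,x\rangle|\}^{2k}\le\frac{2S+\Lambda}n\le\Big(\frac{2\bar\alpha}\lambda\Big)^{2k}+\frac{2c^2\Lambda}{\lambda^2n}.$$
Finally, $|\hat D-D^\star|\le2R\min\{1,|\langle\hat v,x\rangle|\}$, $\lambda\le1$ and $R/\lambda=8e^R$. This proves the error bound.

**Running time.** Restrict the variables to the span of the $x_i$ and whiten. Then $\mathcal P$ is described by $n+1$ linear matrix inequalities of size $(2d)^{O(k)}$. Its moments are bounded by $n^{2k}$, and it contains every distribution on the unit ball.

Restrict each $\mu_i$ to a grid of mesh $\eta$, and allow an error of $2k\eta$ in the moment equalities. The true candidate remains feasible after rounding each $u_i^\star$ to the grid. Each inequality above changes by at most $2^{O(k)}n(c+R)\eta$. Choose $\eta$ so that this is at most $1$.

The inner maximum in (2) is a semidefinite program, and it supplies values and subgradients for the outer convex problem. The ellipsoid method solves the outer problem to additive error $1$ in the stated time. These additive errors are absorbed by $E_0$. ∎

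## C Missing Proofs for Section 4

Let $f(s,a)=\hat r(s,a)-r^\star(s,a)+\mathbb E_{a'\sim\pi_{\rm ref}}r^\star(s,a')$. By Lemma 3.3 and Jensen's inequality, $f$ has $L_{2k}$ norm at most $\mathrm{err}_k$ under $\pi_{\rm ref}$. For any policy with $\mathcal C^\pi<\infty$, the inequalities of Hölder and Jensen give
$$|\mathbb E_\pi f|\le\mathrm{err}_k\Big(\mathbb E_\pi(\pi/\pi_{\rm ref})^{\frac1{2k-1}}\Big)^{\frac{2k-1}{2k}}\le\mathrm{err}_k\,(\mathcal C^\pi)^{1/(2k)}.\tag{9}$$

**Proof of Theorem 4.1.** The policy $\hat\pi$ maximizes $\mathbb E_\pi\hat r-\beta\mathcal C^\pi$. Terms depending only on the prompt cancel in a difference of values. Hence (9) gives
$$J(\pi^\star)-J(\hat\pi)\le\mathrm{err}_kC^{1/(2k)}+\beta C+\Big[\mathrm{err}_k(\mathcal C^{\hat\pi})^{1/(2k)}-\beta\mathcal C^{\hat\pi}\Big].$$
The bracket is nonpositive if $\mathcal C^{\hat\pi}\ge C$, and is at most $\mathrm{err}_kC^{1/(2k)}$ otherwise. The total is at most $3\,\mathrm{err}_kC^{1/(2k)}$. ∎

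**Proof of Theorem 4.2.** By optimality of $\hat\pi$, $J_\beta(\pi)-J_\beta(\hat\pi)\le\mathbb E_{\hat\pi}f-\mathbb E_\pi f$. Apply (9) with the uniform policy as the sampling policy. Every policy has concentrability at most $|\mathcal A|$ with respect to it. ∎

## D Missing Proofs for Section 5

### D.1 Hiding a Good Response

For $u\in\{\pm1\}^K$, let $\bar u$ be the average of its coordinates. Let $U$ be the uniform distribution. Call a function *odd* if negating all its coordinates negates its value.

**Lemma D.1.** *For each $k\ge1$, there is $\kappa_k$ such that the following holds for all $K\ge1$. Put $p=1/(4e^{2k}(K+1)^k)$.*

1. *There is a $2k$-wise uniform distribution $\mu$ on $\{\pm1\}^K$, invariant under negation, with $\mu\ge U/2$ and $\mu(\mathbf 1)\ge p$.*
2. *Let $\Delta>0$ and $t(u,u')=\tanh(\Delta(\bar u-\bar u')/2)$. There is an odd function $b$ with $\|b\|_\infty\le\kappa_k\Delta/\sqrt K$ such that $g=t-b$ is orthogonal, under $\mu\otimes\mu$, to every polynomial of degree at most $2k$.*

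*Proof.* A polynomial $f$ of degree at most $j$ on $\{\pm1\}^m$ satisfies
$$\|f\|_2\le e^j\|f\|_1,\qquad\|f\|_\infty\le(m+1)^{j/2}\|f\|_2,\tag{10}$$
where the norms are taken under $U$. The first bound is hypercontractivity (O'Donnell, 2014, Theorem 9.22). The second is Cauchy–Schwarz on the Fourier expansion.

For part 1, consider the functional $f\mapsto f(\mathbf 1)+f(-\mathbf 1)$ on polynomials of degree at most $2k$. By (10), it is bounded by $\|f\|_1/(2p)$. By Hahn–Banach, it equals $\mathbb E_U[\psi f]$ for some $\psi$ with $\|\psi\|_\infty\le1/(2p)$. We may replace $\psi$ by its even part. Then
$$\mu=(1-p\psi)U+p(\delta_{\mathbf 1}+\delta_{-\mathbf 1})$$
has the required properties.

For part 2, let $f(u,u')$ have degree at most $2k$. Its odd part $f_o$ has degree at most $2k-1$. Since $t$ is odd, $\mathbb E_{\mu\otimes\mu}[tf]=\mathbb E_{\mu\otimes\mu}[tf_o]$.

The measure $\mu\otimes\mu$ is at most $\frac94U\otimes U$ plus a measure of total mass at most $10p$. Also, $\|t\|_2\le\Delta/\sqrt K$ and $\|t\|_\infty\le\Delta$. Therefore
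$$|\mathbb E_{\mu\otimes\mu}[tf]|\le\Big(\frac{9\Delta}{4\sqrt K}+10p\Delta(2K+1)^{k-1/2}\Big)\|f\|_2\lesssim_k\frac\Delta{\sqrt K}\,\mathbb E_{\mu\otimes\mu}|f|.$$
The last step uses (10) and $\mu\otimes\mu\ge\frac14U\otimes U$.

By Hahn–Banach, some $b$ with $\|b\|_\infty\lesssim_k\Delta/\sqrt K$ satisfies $\mathbb E_{\mu\otimes\mu}[bf]=\mathbb E_{\mu\otimes\mu}[tf]$ for all such $f$. Replacing $b$ by its odd part preserves both properties. ∎

### D.2 Proof of Theorem 5.2

Let $K$ be the largest integer with $pC\ge3$. For $C\ge C_k$, we have $\sqrt K\gtrsim_kC^{1/(2k)}$ and $\kappa_k/\sqrt K\le1/12$. Set
$$\Delta=\min\Big\{\frac12,\ \frac{\bar\alpha\sqrt K}{2\kappa_k}\Big\}\gtrsim_k\min\{1,\bar\alpha C^{1/(2k)}\}.$$
Then $\|b\|_\infty\le\min\{\bar\alpha/2,\Delta/12\}$. We show that a learner with gap at most $\Delta/3$ contradicts Assumption 5.1.

**The CSP.** On $C$ blocks of $K$ signs, define
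$$\nu(u_1,\dots,u_C)=\big(1+g(u_1,u_2)\big)\prod_{a=1}^C\mu(u_a).$$
By Lemma D.1, this is a $2k$-wise uniform probability distribution. It has full support because $|g|<1$. Thus Assumption 5.1 applies with $\ell=2k$.

**The alignment instance.** A prompt is a pair $s=(I,\sigma)$ of length $CK$. Define
$$\phi(s,a)=\frac1K\sum_{j\in\text{block }a}\sigma_j\,\mathbf e_{I_j},\qquad\theta^\star=\Delta\omega,$$
where $\mathbf e_i$ is the $i$-th coordinate vector. Let $u_a$ be block $a$ of $(\sigma_j\omega_{I_j})_j$. Then $r^\star(s,a)=\Delta\bar u_a$, so Assumption 2.1 holds with $R=1$. Under $\rho$, the tuple $I$ is uniform and the $u_a$ are i.i.d. from $\mu$.

The clean label has mean $t=t(u_a,u_{a'})$. For $a\ne a'$, choose the corruption mean
$$B=(\alpha t-b)/\bar\alpha.$$
It lies in $[-1,1]$, and (1) gives $\mathbb E[cz\mid s,a,a']=g(u_a,u_{a'})$. For $a=a'$, take $B=0$.

**Simulating offline data.** Take a CSP sample, draw a uniform sign $y$, and multiply all its signs by $y$. Since $g$ is odd and $\mu$ is symmetric, the resulting joint law is
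$$\tfrac12\big(1+y\,g(u_1,u_2)\big)\prod_a\mu(u_a).$$
Draw $a,a'$ independently and uniformly. If they differ, permute the blocks so that blocks $1,2$ move to positions $a,a'$. If they coincide, replace $y$ by a fresh uniform sign. Finally, obtain $z$ from $y$ by randomized response.

In the planted model, this produces an exact sample from the instance. In the null model, $y$ is uniform and independent of $(s,a,a')$.

**Simulating online data.** In each round, draw an offline sample and show its prompt to the learner. If the learner requests the sample's ordered pair, reveal $z$. Otherwise restore the learner's state, and repeat with a new sample and fresh coins.

The acceptance probability is $C^{-2}$, regardless of the prompt and the request. So the accepted round has exactly the online distribution. By Markov's inequality, $100C^2n$ samples suffice with probability $0.99$. If they run out, report "null".

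**The test.** Run the learner to obtain $\hat\pi$. On a fresh simulated sample, draw $\hat a\sim\hat\pi(\cdot\mid s)$ and compute
$$Y=C\cdot\mathbf 1\{\hat a=a\}\cdot y.$$
In the null model, $\mathbb E[Y\mid\hat\pi]=0$.

In the planted model, some block equals $\mathbf 1$ with probability at least $1-e^{-3}$. Hence $\mathbb E\max_a\bar u_a\ge1-2e^{-3}\ge0.9$. A gap of at most $\Delta/3$ therefore implies $\mathbb E\bar u_{\hat a}\ge1/2$. Using $\mathbb E\bar u_{a'}=0$ and $|\tanh x-x|\le|x|^3/3$, we get
$$\mathbb E[Y\mid\hat\pi]\ge\frac\Delta4-\frac{\Delta^3}3-\|b\|_\infty\ge\frac\Delta{12}.$$

Average $O(C^2/\Delta^2)$ copies of $Y$, and report "planted" if the average exceeds $\Delta/24$. By Hoeffding's inequality, this accepts with probability at least $2/3-0.02$ in the planted model and at most $0.01$ in the null model. The test runs in polynomial time and uses $O(n)$ CSP samples, with a constant independent of $d$. This contradicts Assumption 5.1. ∎

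### D.3 Proof of Theorem 5.4

Let $m$ be large, and put $L=\lfloor c_1m/\tau^2\rfloor$ for a small constant $c_1$ depending only on $c_0$.

**A low-degree approximation.** On $\{\pm1\}^{2m}$, define
$$q(u)=\binom{2m}m^{-1}\sum_{|S|=m}\prod_{j\in S}u_j.$$
Then $|q|\le1$, $q(\mathbf 1)=1$ and $\mathbb E_Uq=0$. This is a normalized Krawtchouk polynomial. By Krawtchouk reciprocity and the generating function $(1-x^2)^m$, it vanishes when $u$ has an odd number of minus signs. When $u$ has $2i$ minus signs,
$$|q(u)|=\binom mi\Big/\binom{2m}{2i}\le\binom mi^{-1}\le2^{-\min\{i,m-i\}}.$$
So $|q|\le2^{-L}$ outside at most $2L$ Hamming levels, each within $2L$ of an endpoint.

The indicator of such a level can be approximated uniformly to error $\eta$ in degree $O(\sqrt{mL}+\sqrt{m\log(1/\eta)})$ (de Wolf, 2008). Take $\eta=2^{-L}/(2L)$ and sum over the levels. This gives a polynomial $P$ of degree $D=O(\sqrt{mL})$ with $\|P-q\|_\infty\le2^{1-L}$. Choose $c_1$ so that $\tau D\le c_0m/2$.

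**The instance.** Take a noisy XOR sample, draw a uniform sign $y$, and multiply its first sign by $y$. Append $m$ further distinct random indices with uniform signs, and permute all $2m$ positions randomly. The resulting pair $(I,\sigma)$ is uniform. In the planted model,
$$\mathbb E[y\mid I,\sigma]=q(u)/2,\qquad u_j=\sigma_j\omega_{I_j}.$$

A prompt consists of $C=3\cdot4^m$ independent such pairs, one for each response. Its distribution does not depend on $\omega$. Put $\Delta=2^{-L/2}$ and $r^\star(s,a)=\Delta P(u_a)$. This reward is linear in the monomials of $\omega$ of degree at most $D$, with coefficients computable from the prompt. For large $m$, Assumption 2.1 therefore holds with $d=(N+1)^D$ and $R=1$.

Label a comparison by a random sign with mean $\Delta(y_a-y_{a'})$. Given the prompt, its mean is $\Delta(q(u_a)-q(u_{a'}))/2$. This differs from the Bradley–Terry mean by at most
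$$\Delta2^{1-L}+(3\Delta/2)^3/3\le4\Delta2^{-L}.$$
As in Appendix D.2, it is a valid Huber corruption with $\alpha=8\Delta2^{-L}$.

**The test.** We again have $\mathbb E\max_aq(u_a)\ge0.9$. For large $m$, a gap of at most $\Delta/4$ implies $\mathbb Eq(u_{\hat a})\ge1/2$. The statistic $Y$ from Appendix D.2 then has mean at least $\Delta/4$ in the planted model, and mean $0$ in the null model.

For large $N$, this test uses $O(d^\tau)\le N^{c_0m}$ XOR samples, which contradicts the hypothesis. Finally, for large $m$ and $\gamma_0=c_1/4$,
$$\Delta/4=\alpha2^L/32\ge\alpha C^{\gamma_0/\tau^2}.\qquad∎$$

## E Further Discussions

The proofs also apply with the identity link. Appendix B uses only that the link is Lipschitz with slope bounded below. Appendices D.1 and D.2 use only that it is odd, is at most $|x|$ in absolute value, and is within $|x|^3/3$ of $x$. The lower bounds below use Assumption 5.1.

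**Regression under covariate shift.** Suppose labels are bounded and the regression function is uniformly within $\zeta$ of a bounded linear function. One predictor must perform well on every test distribution with density ratio at most $C$. In the regime of Theorem 1.1, the optimal squared test error in polynomial time is
$$\Theta_k\big(\min\{1,\ C^{1/k}\zeta^2\}\big).$$
The upper bound follows from Lemma 3.3 and $\mathbb E_{\rm test}f^2\le(C\,\mathbb E_{\rm train}f^{2k})^{1/k}$.

For the lower bound, use Appendix D.2 with $\bar\alpha=\zeta$ and covariate $(\phi(s,a)-\phi(s,a'))/2$. Drawing $a$ from any policy changes the covariate density by a factor of at most $C$. Given a predictor with squared error at most $\eta^2$ on all such distributions, average it over $a'$ and act greedily. The resulting gap is $O(\eta+\|b\|_\infty)$, which forces $\eta\gtrsim\Delta$ for large $C$. This answers the computational question of Amortila et al. (2024) for linear classes.

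**Contextual bandits.** Foster and Rakhlin (2020) pay $\zeta\sqrt C\,T$ in regret for misspecification $\zeta$ with $C$ actions and horizon $T$. In Appendix D.2 with the identity link, let the reward of action $a$ be its label against an unobserved uniform $a'$. With centered features, this is a $\zeta$-misspecified linear contextual bandit.

The optimal mean reward is at least $\Delta/3$ in the planted model, while all rewards have mean zero in the null model. A learner's average reward therefore serves as the test. For $T\le d^{k+1/2-\gamma}$ with $T\to\infty$, polynomial-time learners have worst-case regret
$$\Omega_k\big(T\min\{1,\zeta C^{1/(2k)}\}\big).$$
In particular, the term $\zeta\sqrt C\,T$ is optimal in polynomial time for horizons up to $d^{3/2-\gamma}$.
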